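\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Distribution-free error bounds for the quantile-based classifier with variable-wise parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable-wise quantile classifier chooses a percentage and a weight for every variable by maximising an asymmetric Laplace likelihood. We show that this choice forces the data to satisfy the margin condition that the theory of quantile classifiers has so far assumed. This gives finite sample bounds on the misclassification probability in any dimension, with no assumption on the marginal distributions. After capping the scores, the error exponent is at least a constant multiple of the summed squared Hellinger distances between the fitted densities, which is minimax optimal up to the constant. We also determine exact worst-case efficiencies relative to the centroid classifier. The value is $0$ for any fixed percentage and $1/3$ for the variable-wise classifier. The best value possible with one quantile per variable is $\pi^2/4-2$, and a new penalty attains it.
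\end{abstract}

\section{Introduction}

A quantile-based classifier describes each class by one quantile per variable, and compares classes by a sum of check losses. \cite{HTX09} used medians, and \cite{HV16} a common percentage tuned on the training data. \cite{BHV25} gave every variable its own percentage and weight, fitted by an asymmetric Laplace likelihood as in the clustering method of \cite{HVA19}. They proved that the parameters of this variable-wise quantile classifier (VWQC) converge in fixed dimension if the population optimum is unique. They left open whether these parameters are good for classification, and they asked for high-dimensional theory and for finite sample guarantees. A positive answer is not obvious. The likelihood is misspecified, and the fitted percentages and weights do not even change when one class is shifted relative to the others.

The high-dimensional results of \cite{HTX09} and \cite{HV16}, and the related one of \cite{FGV22}, are limit theorems for location shifts. They assume that the variables have enough probability near the quantiles in use. Margin conditions of this kind are also the starting point of the general theory of the check loss \citep{SC11}. With a percentage fixed in advance they cannot be avoided, because the quantile may fall into a gap of the distribution.

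Here we show that the VWQC needs no such condition. Optimality of the likelihood with respect to the \emph{percentage} implies a margin inequality with respect to the \emph{location}, for every distribution. For example, in a single population the density at the selected quantile is at least half the peak of the fitted density. The inequality applies to empirical distributions too, so we can bound the error of the trained classifier without showing that its parameters converge. The bounds allow discrete, multimodal and heavy-tailed variables, classes of different shapes, and any dimension. Dependence enters through a single coefficient. We then compute worst-case efficiencies. These give a theoretical counterpart to the empirical finding of \cite{HV16} that a common percentage is hard to beat.

Joint estimation of the percentage and the location was studied by \cite{KKP02} and, under misspecification, by \cite{BGMP16}. \cite{LM20} observed that weighted quantile classifiers contain the Bayes rule when the asymmetric Laplace model is true. For estimating a location, \cite{CV25} and \cite{WG26} adapt to an unknown shape under symmetry and log-concavity conditions. They reach an instance-optimal benchmark, which is stronger than ours, whereas we impose no shape condition. We have not found the margin inequality or its consequences in earlier work.

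Section \ref{squan} defines the classifier and proves the margin inequality. Section \ref{sbound} contains the error bounds and Section \ref{seff} the efficiencies. Section \ref{sconc} discusses what remains open.

\section{The quantile classifier}\label{squan}

Let $Q_1,\ldots,Q_K$ be distributions on $\R^p$ with marginal cdfs $F_{kj}$. The training sample consists of independent observations, $n_k\ge2$ of them from $Q_k$, with empirical marginal cdfs $\hat F_{kj}$. Put $n=\sum_kn_k$, $\pi_k=n_k/n$ and $\pi_0=\min_k\pi_k$. The check loss and the asymmetric Laplace density are
\[
\rho_\theta(y)=\max(y,0)-(1-\theta)y,\qquad
f_{\lambda,\theta,\xi}(z)=\lambda\theta(1-\theta)e^{-\lambda\rho_\theta(z-\xi)}.
\]

\subsection{Fits and scores}

Fix $0\le\tau<1/2$. A \emph{fit} to univariate distributions $G_1,\ldots,G_K$ with finite means is any global minimiser $(\lambda,\theta,q_1,\ldots,q_K)$ of
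\begin{equation}\label{e:crit}
\lambda\sum_{k=1}^K\pi_k\int\rho_\theta(x-\xi_k)\,dG_k(x)-\log\{\lambda\theta(1-\theta)\}
\end{equation}
over $\lambda>0$, $\theta\in[\tau,1-\tau]\cap(0,1)$ and $\xi\in\R^K$. Then $q_k$ is a $\theta$-quantile of $G_k$. The constraint on $\theta$ is one of the two that \cite{BHV25} suggest. For $\tau>0$ a fit exists unless all $G_k$ are point masses.

Write $\sigma=1/\{\lambda\theta(1-\theta)\}$. Minimising (\ref{e:crit}) over $\lambda$ first shows that
\begin{equation}\label{e:parabola}
\sum_{k=1}^K\pi_k\int\rho_t(x-\xi_k)\,dG_k(x)\ \ge\ \sigma t(1-t)
\end{equation}
for all $\xi\in\R^K$ and $t\in[\tau,1-\tau]\cup\{0,1\}$, with equality at $t=\theta$, $\xi=q$. The cases $t=0,1$ are trivial. For empirical distributions the minimum over $\xi$ of the left side is piecewise linear in $t$ with at most $n$ pieces. A fit can therefore be computed exactly by sorting and solving a quadratic equation on each piece.

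The VWQC takes $\tau>0$ and, for each $j$, a fit to $\hat F_{1j},\ldots,\hat F_{Kj}$. Ties may be broken by any measurable rule that uses only variable $j$. Variables without a fit are dropped. A new observation $\mathbf z$ is assigned to the class minimising $\sum_j\lambda_j\rho_{\theta_j}(z_j-q_{kj})$.

Consider one variable and an ordered pair of classes $k\ne l$. Put $r=1-\theta$ if $q_l>q_k$, and $r=\theta$ if $q_l<q_k$. Define
\begin{gather*}
A=\lambda|q_l-q_k|\,r,\qquad B=\lambda|q_l-q_k|(1-r),\\
W(z)=\min\left\{1,\Big(\frac{z-q_k}{q_l-q_k}\Big)_+\right\}.
\end{gather*}
The score of the variable in favour of class $k$ is then
\begin{equation}\label{e:score}
S(z)=\lambda\{\rho_\theta(z-q_l)-\rho_\theta(z-q_k)\}=A\{1-W(z)\}-BW(z).
\end{equation}
It is a ramp between the levels $A$ and $-B$, and $A,B\ge|q_l-q_k|/\sigma$. If $q_k=q_l$ or the variable is dropped, set $A=B=0$.

We also study a version in which both levels are capped, in the spirit of the censored likelihood ratios of \cite{Hub65}. With $\Lambda=16/\pi_0$, let
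\[
a=\min(A/\Lambda,1),\qquad b=\min(B/\Lambda,1),\qquad T=a(1-W)-bW.
\]
Thus $T=S/\Lambda$ unless a level exceeds $\Lambda$. Exchanging $k$ and $l$ exchanges $a$ and $b$ and changes the sign of $T$. The \emph{capped VWQC} chooses class $k$ if $\sum_jT_j(z_j)>0$ against every $l\ne k$, and decides arbitrarily if there is no such $k$.

Let $H^2=1-\int(f_{\lambda,\theta,q_k}f_{\lambda,\theta,q_l})^{1/2}$ be the squared Hellinger distance between the fitted densities, with $H=0$ for a dropped variable. Integrating over the three pieces of (\ref{e:score}) gives
\[
1-H^2=\frac{Ae^{-B/2}-Be^{-A/2}}{A-B},
\]
read as a limit if $A=B$. So $H^2$ is the probability that the sum of two independent exponential variables with rates $A$ and $B$ is at most $1/2$. Hence $H^2\le\min(A/2,1)\min(B/2,1)$, and
\begin{equation}\label{e:hell}
ab\ge(\pi_0/8)^2H^2.
\end{equation}

\subsection{The margin inequality}

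Let $\psi(y)=1-y/4$ for $0\le y\le2$, and $\psi(y)=1/y$ for $y\ge2$.

\begin{theorem}\label{tmargin}
Take any fit to any $G_1,\ldots,G_K$ with finite means, a class $k$, and $\xi\ne q_k$. Define $r,A,B,W$ with $\xi$ in place of $q_l$. Then
\begin{equation}\label{e:margin}
\int W\,dG_k\le r\,\psi(\pi_kB)+\frac\tau2,\qquad
\int W\,dG_k\le\frac{2r}{\pi_kB}.
\end{equation}
If $\tau=0$, then, with $\mathrm{KL}$ the Kullback--Leibler divergence,
\begin{equation}\label{e:kl}
\int\log\frac{f_{\lambda,\theta,q_k}}{f_{\lambda,\theta,\xi}}\,dG_k\ \ge\ \frac{\pi_k}{2}\,\mathrm{KL}(f_{\lambda,\theta,q_k},f_{\lambda,\theta,\xi}),
\end{equation}
and $G_k'(q_k)\ge\pi_k\lambda\theta(1-\theta)/2$ whenever this derivative exists. The factor $\pi_k/2$ cannot be improved in either statement.
\end{theorem}
{\bf Proof:} The idea is to move the location and the percentage in (\ref{e:parabola}) at the same time. By reflection we may assume $\xi>q_k$, so that $r=1-\theta$.

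Let $R(t)$ be the left side of (\ref{e:parabola}) at the locations $q_1,\ldots,q_K$. It is affine in $t$, so for some $\beta$,
\[
R(t)-\sigma t(1-t)=\sigma(t-\theta)(t-\theta+\beta).
\]
If $\tau<\theta<1-\tau$, then (\ref{e:parabola}) forces $\beta=0$. If $\theta=\tau$, then values of $t$ just above $\tau$ give $\beta\ge0$, and $t=0$ gives $\beta\le\tau$. The case $\theta=1-\tau$ is symmetric. Thus always $|\beta|\le\tau$.

Now replace $q_k$ by $\xi$, and take $t=\theta+h$ with $h\in[0,r-\tau]\cup\{r\}$. Write $\omega=\int W\,dG_k$. Because $\rho_t(z-\xi)-\rho_t(z-q_k)=(\xi-q_k)\{1-t-W(z)\}$, inequality (\ref{e:parabola}) yields
\[
0\le\sigma h(h+\tau)+\pi_k(\xi-q_k)(r-h-\omega).
\]
With $y=\pi_k(\xi-q_k)/\sigma=\pi_kBr$, this reads
\[
\omega\le r-h+h(h+\tau)/y.
\]
The choice $h=r$ gives $\omega\le(r+\tau)/(\pi_kB)$. Since $\tau\le r$, this proves the second part of (\ref{e:margin}). It also proves the first part if $\pi_kB\ge2$. If $\pi_kB<2$, then $h=(y/2-\tau)_+$ is admissible, and gives $\omega\le r-h/2\le r-y/4+\tau/2$ as required.

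Let $\tau=0$. The left side of (\ref{e:kl}) equals $A(1-\omega/r)$, which is at least $A\min(\pi_kB/4,1/2)$. Under $f_{\lambda,\theta,q_k}$ the mean of $W$ is $r(1-e^{-B})/B$, so the divergence is at most $A\min(B/2,1)$. This proves (\ref{e:kl}). If $G_k'(q_k)$ exists, then $\omega=r-G_k'(q_k)(\xi-q_k)/2+o(\xi-q_k)$. Comparison with $\omega\le r-y/4$ gives the density bound.

Finally, let $G_k$ be uniform on $[0,1]$ and let the other $G_l$ be point masses. Every $\theta$ then belongs to a fit, with $\sigma=\pi_k/2$. The density bound is an equality, and the ratio of the two sides of (\ref{e:kl}) tends to one as $\xi\to q_k$. \qed

According to (\ref{e:kl}), the true expected score is at least a fixed fraction of the value predicted by the working model, however wrong that model is. With $\theta$ held fixed, no such fraction exists.

\section{Finite sample guarantees}\label{sbound}

Fix two classes $k\ne l$. Given the training sample, define
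\[
\err=Q_k\Big\{\sum_jS_j(z_j)\le0\Big\},\qquad
\err^{\rm cap}=Q_k\Big\{\sum_jT_j(z_j)\le0\Big\}.
\]
The misclassification probability in class $k$ is at most the sum of these quantities over $l\ne k$.

To measure dependence, let $\kappa\ge1$ be such that, in every class and for all measurable $g_j\ge0$,
\begin{equation}\label{e:holder}
\E\prod_{j=1}^pg_j(X_j)^{1/\kappa}\le\prod_{j=1}^p\{\E g_j(X_j)\}^{1/\kappa}.
\end{equation}
By H\"older's inequality, $\kappa=p$ is always possible. One can take $\kappa=1$ for independent variables, and $\kappa=m+1$ for $m$-dependent ones. For Gaussian copulas, Theorem 1(i) of \cite{CDP15} gives (\ref{e:holder}) with $\kappa$ the largest eigenvalue of the latent correlation matrices.

Integrating over one observation at a time extends (\ref{e:holder}) to functions $g_j$ of the $j$th coordinates of several independent observations, from any classes. For bounded functions $U_j$ of this kind it follows that
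\begin{equation}\label{e:tools}
P\Big\{\sum_jU_j\le0\Big\}\le\prod_j\big(\E e^{-U_j/8}\big)^{1/\kappa},\qquad
\Var\sum_jU_j\le\kappa\sum_j\Var U_j.
\end{equation}
For the second inequality, put $g_j=e^{\kappa sU_j}$, take logarithms and compare the terms in $s^2$.

Let $L_n=\log(4\lceil\log_2n\rceil)$, which is of order $\log\log n$. In all statements, $c$ and $C$ are positive constants that depend only on $\pi_0$.

\subsection{Arbitrary marginal distributions}

The first bounds are in terms of the observable quantity $D=\sum_jH_j^2$.

\begin{theorem}\label{tmain}
Let $Q_1,\ldots,Q_K$ be arbitrary, $0<\tau<1/2$ and $0<\alpha<1$. With probability at least $1-\alpha$ over the training sample, the following holds. If
\[
D\ge C\left\{p\tau+\frac{pL_n+\kappa\log(2/\alpha)}{n}\right\},
\]
then
\[
\err\le C\left\{\frac{\kappa}{D}+\frac{L_n+\log(2p/\alpha)}{n\tau}\right\},\qquad
\err^{\rm cap}\le\exp(-cD/\kappa).
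\]
For the population rules, built from fits to the $F_{kj}$ with any $0\le\tau<1/2$, the same holds with all terms involving $n$ deleted.
\end{theorem}

The proof transfers Theorem \ref{tmargin} from $\hat F_{kj}$ to $F_{kj}$. As the fitted percentage may be extreme, this needs a weighted deviation bound. The following one is of a standard type \citep[Chapter 11]{SW86}. Let $\zeta_{kj}$ be the smallest $\zeta\ge0$ with
\[
|\hat F_{kj}-F_{kj}|\le\{\zeta F_{kj}(1-F_{kj})\}^{1/2}+\zeta\quad\mbox{on }\R.
\]

\begin{lemma}\label{ldev}
For $s\ge0$,
\begin{gather*}
P\{\zeta_{kj}>32(L_n+s)/n_k\}\le e^{-s},\\
P\Big\{\sum_j\zeta_{kj}>64(pL_n+\kappa s)/n_k\Big\}\le e^{-s}.
\end{gather*}
\end{lemma}
{\bf Proof:} Write $m=n_k$ and $x=L_n+s\ge2$. By the quantile transformation it suffices to treat uniform observations. Let $N_t$ count those in $[0,t]$. Then $(N_t-mt)/(1-t)$ is a martingale. For $v\le1/2$, Doob's inequality and Bernstein's bound on the moment generating function of $N_v$ show that
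\[
\sup_{t\le v}|N_t-mt|\le2(\sqrt{2mvx}+x/3)
\]
except with probability $2e^{-x}$. Apply this with $v=2^{-i}$, $1\le i\le\lceil\log_2m\rceil$. For each $t\le1/2$, one of these values satisfies $t\le v\le2t+1/m$, and so
\[
|N_t/m-t|\le\{32\,t(1-t)x/m\}^{1/2}+4x/m.
\]
The range $t\ge1/2$ is symmetric. The total exceptional probability is at most $4\lceil\log_2m\rceil e^{-x}\le e^{-s}$, which proves the first claim.

Consequently $\chi_j=(n_k\zeta_{kj}/32-L_n)_+$ satisfies $\E e^{\chi_j/2}\le2$. By (\ref{e:holder}), $\E\exp\{\sum_j\chi_j/(2\kappa)\}\le2^{p/\kappa}$. Markov's inequality gives $\sum_j\chi_j\le2p\log2+2\kappa s$ except with probability $e^{-s}$, and $2\log 2\le L_n$. \qed

The next lemma is a Bernstein condition in the sense of \cite{BM06}. Here it is a consequence of the fitting criterion and not an assumption.

\begin{lemma}\label{lbern}
Take any fit to $G_1,\ldots,G_K$, and let $F$ be a cdf with $|G_k-F|\le\{\zeta F(1-F)\}^{1/2}+\zeta$. With $\epsilon=\zeta+\tau$,
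\begin{align}
\int T\,dF&\ge\frac18\Big(ab+\int T^2dF\Big)-6\epsilon,\label{e:bern}\\
\int e^{-T/8}dF&\le1-\frac{ab-48\epsilon}{64}.\label{e:mgf}
\end{align}
\end{lemma}
{\bf Proof:} We may assume $q_k\ne q_l$. Put $\bar A=A/\Lambda$, $\bar B=B/\Lambda$, $\omega=\int W\,dF$ and $\hat\omega=\int W\,dG_k$. The number $\omega$ is the average of $1-F$, or of $F$, over the interval between $q_k$ and $q_l$. Likewise $\hat\omega$ is the corresponding average for $G_k$. Jensen's inequality therefore gives
\begin{equation}\label{e:transfer}
\omega\le\hat\omega+\{\zeta\omega(1-\omega)\}^{1/2}+\zeta.
\end{equation}
Since $\psi(y)\le1/(1+y/4)$, Theorem \ref{tmargin} gives $\hat\omega\le\omega^*+\tau/2$, where $\omega^*=r/(1+4\bar B)$.

Recall that $r=\bar A/(\bar A+\bar B)$. For $0\le w\le\omega^*$ we thus have
\[
\bar A(1-w)\ge(1+4\bar A+4\bar B)\bar Bw,
\]
with equality at $\omega^*$. Multiply by $a/\bar A$ and put $g=a+b\le2$. The factor $(a/\bar A)(1+4\bar A+4\bar B)$ is at least $1+g$ if $\bar A\le1$, and at least $4$ otherwise. Hence
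\begin{equation}\label{e:odds}
a(1-w)\ge(1+g)bw\qquad(0\le w\le\omega^*).
\end{equation}
Define
\begin{align*}
m(w)&=a(1-w)-bw,\\
N(w)&=g\{a(1-w)+bw\}=ab+a^2(1-w)+b^2w.
\end{align*}
By (\ref{e:odds}), $m\ge N/(2+g)\ge N/4$ on $[0,\omega^*]$. The affine function $m-N/4$ has slope at most $5g/4$ in absolute value. Moreover, $g^2\omega(1-\omega)\le N(\omega)$, because $a^2(1-\omega)+b^2\omega=m(\omega)^2+g^2\omega(1-\omega)$. Using (\ref{e:transfer}),
\begin{align*}
m(\omega)&\ge\tfrac14N(\omega)-\tfrac54g(\omega-\omega^*)_+\\
&\ge\tfrac14N(\omega)-\tfrac54\sqrt{\epsilon N(\omega)}-\tfrac52\epsilon
\ \ge\ \tfrac18N(\omega)-6\epsilon.
\end{align*}
Now $\int T\,dF=m(\omega)$, and $\int T^2dF\le N(\omega)-ab$ by convexity. This proves (\ref{e:bern}). Inequality (\ref{e:mgf}) follows from $|T|\le1$ and $e^{-y}\le1-y+y^2$ for $|y|\le1$. \qed

\noindent{\bf Proof of Theorem \ref{tmain}:} Condition on the training sample, and let the new observation come from $Q_k$. Put
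\[
\epsilon_{kj}=\zeta_{kj}+\tau,\quad
\mathcal E_k=\sum_j\epsilon_{kj},\quad
\zeta^*=\max_j\zeta_{kj},\quad
\Gamma=\sum_ja_jb_j.
\]
We show that, if $\Gamma>0$ and $\Gamma\ge96\mathcal E_k$, then
\begin{equation}\label{e:explicit}
\err^{\rm cap}\le\exp\Big(-\frac{\Gamma}{128\kappa}\Big),\qquad
\err\le\frac{128\kappa}{\Gamma}+\frac{48\zeta^*}{\tau}.
\end{equation}
The theorem then follows from (\ref{e:hell}) and Lemma \ref{ldev}, with a union bound for $\zeta^*$. The first inequality in (\ref{e:explicit}) is immediate from (\ref{e:tools}) and (\ref{e:mgf}).

For the second, we bound the uncapped score from below by a part with controlled variance minus a part with small mean. Let $J=\{j:\bar B_j>1\}$. For $j\notin J$ we have $S_j/\Lambda\ge T_j$, and we put $U_j=T_j$.

For $j\in J$, suppress the index and let $A^*=\min(\bar A,\bar B)$. Then
\[
S/\Lambda\ge A^*-2\bar BW,\qquad \tau\le r\le A^*/\bar B,\qquad ab\le A^*.
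\]
The second part of (\ref{e:margin}) gives $\hat\omega\le r/(8\bar B)\le A^*/(8\bar B^2)$, and (\ref{e:transfer}) gives $\omega\le2\hat\omega+3\zeta$. So there is $\beta\in[0,1]$ with
\[
\beta\omega\le A^*/(4\bar B^2),\qquad(1-\beta)\omega\le3\zeta.
\]
Put $U_j=A^*-2\bar B\beta W$ and $Z_j=2\bar B(1-\beta)W\ge0$. Then $S_j/\Lambda\ge U_j-Z_j$, and
\[
\E U_j\ge A^*/2,\qquad \Var U_j\le4\bar B^2\beta\omega\le A^*,\qquad \E Z_j\le6\zeta^*A^*/\tau.
\]
In particular, $\E U_j\ge(ab+\Var U_j)/8+A^*/4$.

Let $V=\sum_j\Var U_j$ and $\mu=\sum_j\E U_j$. Using (\ref{e:bern}) for $j\notin J$, and $6\mathcal E_k\le\Gamma/16$, we obtain
\[
\mu\ge\frac{\Gamma}{16}+\frac V8+\frac14\sum_{j\in J}A_j^*.
\]
Hence $\mu^2\ge\Gamma V/32$. An error requires $\sum_jU_j\le\mu/2$ or $\sum_{j\in J}Z_j\ge\mu/2$. By (\ref{e:tools}) and Chebyshev's inequality, the first event has probability at most $4\kappa V/\mu^2\le128\kappa/\Gamma$. By Markov's inequality, the second has probability at most $48\zeta^*/\tau$. This proves (\ref{e:explicit}).

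For the population rules the same argument applies with $\zeta_{kj}=0$, and then $Z_j=0$ a.s. \qed

The exponential bound shows in which sense the likelihood fit is optimal for classification.

\begin{corollary}\label{cminimax}
Let $K=2$, $\pi_1=\pi_2=1/2$ and $\tau=0$. Fix values $(\lambda_j,\theta_j,q_{1j},q_{2j})_{j\le p}$ with all $H_j^2\le1/2$. Let $\mathcal Q$ consist of all pairs $(Q_1,Q_2)$ with independent variables for which these values are fits to the marginals. The capped rule built from these values has misclassification probability at most $e^{-cD}$ throughout $\mathcal Q$. For some member of $\mathcal Q$, every rule has misclassification probability at least $e^{-3D}/4$.
\end{corollary}
{\bf Proof:} The upper bound is part of Theorem \ref{tmain}. The asymmetric Laplace model with the given values belongs to $\mathcal Q$, by the non-negativity of $\mathrm{KL}$. Denote its two joint densities by $f_1,f_2$. By the Cauchy--Schwarz inequality its Bayes error satisfies
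\[
\frac12\int\min(f_1,f_2)\ge\frac14\Big(\int\sqrt{f_1f_2}\Big)^2=\frac14\prod_j(1-H_j^2)^2\ge\frac14e^{-3D}.
\]
The last step uses $1-x\ge4^{-x}$ on $[0,1/2]$. \qed

Without capping, the order $1/D$ cannot be improved, even for the population rule with $\tau=0$. Take two balanced classes and $p\ge4$ independent variables. Let $p-1$ of them be standard Laplace with unit shift. Then $D\ge cp$, and their scores add up to less than $p$. Let the last variable have shift $8p$. In class 1 let it be standard Laplace, except for atoms of mass $1/(18p)$ at $\pm9p$. Its mean absolute value is at most 2, so (\ref{e:parabola}) at $t=1/2$ gives $\sigma\le4$, and hence $B\ge2p$. In the notation of the proof of Theorem \ref{tmargin}, $q_1\le R(0)=\sigma\theta^2\le4$. The atom at $9p$ therefore has score $-B$, and $\err\ge1/(18p)$.

\subsection{Bounds in terms of the populations}

We now replace $D$ by a quantity that does not involve the fit. One assumption is needed.
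\begin{description}
\item[A1] All marginal cdfs are continuous and have finite means.
\end{description}
Let $s_j=\sum_{i=1}^K\pi_i\min_\xi\int|x-\xi|\,dF_{ij}(x)$ be the pooled mean absolute deviation of variable $j$. Let $\delta_j>0$ be any number such that
\[
F_{lj}(x+\delta_j)\le F_{kj}(x)\quad\mbox{for all }x,
\]
or such that this holds with $k$ and $l$ exchanged. Put $\delta_j=0$ if there is no such number. In a location model, $\delta_j$ can be taken as the absolute shift. Define
\[
d_j=\min(1,\delta_j^2/s_j^2),\qquad D_0=\sum_jd_j.
\]

For sparse problems we add a screening step, as \cite{FF08} did for the centroid classifier. Let $\epsilon_0=\tau+32(L_n+\log p)/(\pi_0n)$. Write $\err^{\rm scr}$ for the error of the capped rule when it uses only the variables with $a_jb_j\ge96\epsilon_0$.

\begin{theorem}\label{tpop}
Under A1, for all $n$, $p$ and $0<\tau<1/2$,
\begin{align}
\E\err&\le C\left\{\frac{\kappa+p\tau}{D_0}+\frac{L_n+\log p}{n\tau}\right\},\label{e:pa}\\
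\E\err^{\rm cap}&\le\exp\left\{-\frac{cD_0-Cp(\tau+L_n/n)}{\kappa}\right\},\label{e:pb}\\
\E\err^{\rm scr}&\le C\exp\Big\{-\frac c\kappa\sum_j(d_j-C\epsilon_0)_+\Big\}.\label{e:pc}
\end{align}
\end{theorem}
{\bf Proof:} The main step is to show that the sample quantiles detect the separation $\delta_j$, whichever percentage is selected. By A1, fits exist a.s. Put $Y_j=\min\{1,\delta_j/(2\Lambda\sigma_j)\}^2$. We claim that
\begin{equation}\label{e:detect}
a_jb_j\ge Y_j-24(\epsilon_{kj}+\epsilon_{lj}).
\end{equation}
Suppress $j$. The claim is trivial for $\delta=0$ and symmetric in $k$ and $l$, so assume $\delta>0$ and $F_l(\cdot+\delta)\le F_k$. If $q_l-q_k\ge\delta/2$, then $ab\ge Y$, because $A,B\ge|q_l-q_k|/\sigma$.

Otherwise, subtract $\delta$ from the observations of class $l$. Replacing $q_l$ by $q_l-\delta<q_k-\delta/2$ gives a fit to the shifted data. Its capped score $T'$ is non-decreasing, and its levels satisfy $a'b'\ge Y$. The shifted class has cdf $F_l(\cdot+\delta)$, so it is still stochastically larger than class $k$. Its value of $\zeta$ is unchanged. Applying (\ref{e:bern}) to both classes gives
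\[
\frac{a'b'}8-6\epsilon_k\le\int T'dF_k\le\int T'dF_l(\cdot+\delta)\le-\frac{a'b'}8+6\epsilon_l.
\]
Hence $Y\le24(\epsilon_k+\epsilon_l)$, and (\ref{e:detect}) holds again.

Next, evaluate (\ref{e:parabola}) at $t=1/2$ and at the population medians. This gives $\E\sigma_j\le2s_j$, so $P\{\sigma_j\le4s_j\}\ge1/2$, and $\E Y_j\ge d_j/(128\Lambda^2)$. Lemma \ref{ldev} gives $\E\zeta_{kj}\le32(L_n+1)/n_k$. Therefore
\begin{equation}\label{e:meanab}
\E a_jb_j\ge cd_j-C(\tau+L_n/n).
\end{equation}
Now apply (\ref{e:tools}) to the training sample and the new observation together. Taking expectations in (\ref{e:mgf}) and using (\ref{e:meanab}) proves (\ref{e:pb}).

For (\ref{e:pc}), let $I_j$ indicate that variable $j$ is retained. By (\ref{e:mgf}),
\[
\int e^{-I_jT_j/8}dF_{kj}\le1-\frac{(a_jb_j-96\epsilon_0)_+-48(\epsilon_{kj}-\epsilon_0)_+}{64}.
\]
Lemma \ref{ldev} gives $\E(\epsilon_{kj}-\epsilon_0)_+\le32/(pn_k)$, so these terms contribute a bounded factor in total. Jensen's inequality and (\ref{e:meanab}) give $\E(a_jb_j-96\epsilon_0)_+\ge(cd_j-C\epsilon_0)_+$. The bound follows from (\ref{e:tools}).

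For (\ref{e:pa}) we may assume $D_0>0$ and $L_n/n\le\tau$, as it is trivial otherwise. Let $\nu=\sum_j\E Y_j\ge cD_0$. Since $0\le Y_j\le1$, (\ref{e:tools}) gives $\Var\sum_jY_j\le\kappa\nu$. By the inequalities of Chebyshev and Markov, the event
\[
\sum_jY_j\ge\nu/2,\qquad\mathcal E_k+\mathcal E_l\le\nu/400
\]
fails with probability at most $C(\kappa+p\tau)/\nu$. On this event, (\ref{e:detect}) gives $\Gamma\ge\nu/4\ge96\mathcal E_k$, so (\ref{e:explicit}) applies. Finally, $\E\zeta^*\le32(L_n+\log p+1)/n_k$ by Lemma \ref{ldev}. \qed

By (\ref{e:pa}), the error of the unmodified VWQC tends to zero, uniformly over all marginals satisfying A1, whenever
\[
D_0/(\kappa+p\tau)\to\infty\quad\mbox{and}\quad n\tau/(L_n+\log p)\to\infty.
\]
The individual shifts may tend to zero, and no density, margin, uniform integrability or uniqueness condition is involved.

For the capped rule one can take $\tau=1/n$. If a fixed fraction of the variables has $d_j$ bounded away from zero, (\ref{e:pb}) is exponentially small in $p/\kappa$ as soon as $n$ exceeds a constant. With screening, irrelevant variables cost only a term of order $(\log p+L_n)/n$ per relevant variable. A cost of order $(\log p)/n$ is unavoidable already in sufficiently sparse Gaussian problems \citep{Jin09}.

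\section{Efficiency}\label{seff}

Exact constants can be obtained for small shifts. Consider two classes with independent variables, where class 2 is class 1 shifted by $(\delta_1,\ldots,\delta_p)$. Each variable is of one of $m$ fixed types. Type $i$ has variance one and a continuous positive density on $\R$. Denote its quantile function by $q_i$, and let $h_i=1/q_i'$. As $p\to\infty$, suppose that $\max_j|\delta_j|\to0$, and that the sum of $\delta_j^2$ over type $i$ tends to $w_i\Delta^2$. Here $\Delta>0$ and $\sum_iw_i=1$.

Take the population quantile classifier with parameters $(\theta_i,\lambda_i)$ for type $i$, and write $v_i=\theta_i(1-\theta_i)$. By (\ref{e:score}), the score of a variable of type $i$ is bounded by $\lambda_i|\delta_j|$. Up to factors $1+o(1)$, it has mean $\lambda_ih_i(\theta_i)\delta_j^2/2$ and variance $\lambda_i^2v_i\delta_j^2$. By Lindeberg's theorem the error tends to $\Phi(-\sqrt{\eff}\,\Delta/2)$, where $\Phi$ is the standard normal cdf and
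\[
\eff=\frac{\{\sum_iw_i\lambda_ih_i(\theta_i)\}^2}{\sum_iw_i\lambda_i^2v_i}.
\]
For the centroid classifier the limit is $\Phi(-\Delta/2)$, so $\eff$ is the efficiency relative to it.

For a quantile function $q$ with mean $\mu$, the minimal expected check loss at percentage $t$ is $M_q(t)=\int_0^t\{\mu-q(s)\}\,ds$. Two reference distributions will be used:
\[
q_U(t)=2t-1,\qquad q_C(t)=\arcsin(2t-1).
\]
The first is uniform, with variance $1/3$ and $M_{q_U}(t)=t(1-t)$. The second has density $\frac12\cos x$ on $[-\pi/2,\pi/2]$ and variance
\[
\eff^*=\pi^2/4-2\approx0.467.
\]
The population VWQC with $\tau=0$ takes $\theta_i$ to minimise $M_{q_i}/M_{q_U}$. With $\sigma_i$ the minimum, it sets $\lambda_i=1/(\sigma_iv_i)$. We define the \emph{cosine rule} by minimising $M_{q_i}/M_{q_C}$ instead. With $\sigma_i$ this minimum, it sets $\lambda_i=1/(\sigma_i\sqrt{v_i})$. Neither rule involves a density or the class difference.

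\begin{theorem}\label{teff}
The infimum of $\eff$ over all $m$, types and proportions $w_i$ is
\begin{description}
\item[(a)] $0$ for any percentage fixed in advance, whatever the weights;
\item[(b)] $0$ if $\lambda_i=1$ and each $\theta_i$ maximises the efficiency $h_i(t)^2/\{t(1-t)\}$ of its own type, where these maxima exist;
\item[(c)] $1/3$ for the VWQC;
\item[(d)] $\eff^*$ for the cosine rule;
\item[(e)] $\eff^*$ if $\eff$ is first maximised over a common percentage with $\lambda_i=1$, and also if it is first maximised over all $(\theta_i,\lambda_i)$.
\end{description}
\end{theorem}
{\bf Proof:} We regard quantile functions as random variables on $(0,1)$, and start with the lower bounds. Let $q_0$ be $q_U$ or $q_C$. It is bounded, whereas $q_i$ is unbounded in both directions. So $M_{q_i}/M_{q_0}$ tends to infinity at 0 and 1, and has a minimum $\sigma_i$ at an interior point $\theta_i$. Since $M_q''=-q'$, the second order condition gives
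\[
q_i'(\theta_i)\le\sigma_iq_0'(\theta_i).
\]
Integration by parts gives $\int M_qq_0'=\operatorname{Cov}(q,q_0)$. Therefore
\[
\sigma_i\Var q_0\le\operatorname{Cov}(q_i,q_0)\le(\Var q_0)^{1/2},
\]
that is, $\sigma_i^{-2}\ge\Var q_0$.

For the VWQC, $q_U'=2$, so $\lambda_ih_i(\theta_i)\ge\lambda_i^2v_i/2$. As $v_i\le1/4$,
\[
\eff\ge\frac14\sum_iw_i\lambda_i^2v_i=\sum_i\frac{w_i}{4\sigma_i^2v_i}\ge\frac13.
\]
For the cosine rule, $q_C'(t)=\{t(1-t)\}^{-1/2}$, so $\lambda_ih_i(\theta_i)\ge\sigma_i^{-2}=\lambda_i^2v_i$. Hence $\eff\ge\sum_iw_i\sigma_i^{-2}\ge\eff^*$.

For a common percentage $t$ and unit weights, the efficiency is $\bar h(t)^2/\{t(1-t)\}$, where $\bar h=\sum_iw_ih_i$. Suppose that it is at most $\gamma$ for all $t$. By Jensen's inequality, $\bar q=\sum_iw_iq_i$ satisfies $\bar q'\ge1/\bar h\ge q_C'/\sqrt\gamma$. The formula $\Var q=\frac12\iint\{q(s)-q(t)\}^2ds\,dt$ then gives $\Var\bar q\ge\eff^*/\gamma$. But $\Var\bar q\le1$ by Minkowski's inequality, so $\gamma\ge\eff^*$.

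We turn to the upper bounds. Let $q_L$ be the standard Laplace quantile function. All examples are rescaled to variance one. For a single type obtained from $q$, the efficiency at $t$ is $\Var q/\{q'(t)^2t(1-t)\}$.

For (d) and (e), take $q=q_C+\varepsilon q_L$. The efficiency at every $t$ is at most $\Var q$, which tends to $\eff^*$ as $\varepsilon\to0$.

For (c), take $q=q_U+\varepsilon q_L$. Then $M_q/M_{q_U}=1+\varepsilon M_{q_L}/M_{q_U}$. This has its only minimum at $1/2$, because the Laplace distribution is its own unique fit. The efficiency is $\Var q/(1+\varepsilon)^2\to1/3$.

For (a), take a mixture of two increasingly distant normal distributions with weights $\theta$ and $1-\theta$.

For (b), use two types. The first is Laplace, with $w_1=\sqrt\varepsilon$ and optimal percentage $1/2$. The second is given by $q'(t)=q_C'(t)+|t-\varepsilon|q_L'(t)$. Its unique optimal percentage is $\varepsilon$, and $h_2(\varepsilon)^2\le\varepsilon\Var(q_C+q_L)$. The numerator of $\eff$ is $O(\varepsilon)$ and the denominator is at least $\sqrt\varepsilon/4$, so $\eff\to0$. \qed

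The constant $1/3$ is classical for the sign test when the density has its mode at the median \citep{HL56}. Part (c) obtains it with no condition on the shape.

Parts (b) and (e) show why variable-wise percentages can disappoint. Optimising them one at a time without weights can destroy all efficiency, whereas the best common percentage already has the best possible worst case. The weights of the VWQC prevent this collapse, and the cosine rule removes the remaining worst-case loss.

The possible gain from variable-wise parameters is nevertheless unbounded. Take $m$ asymmetric Laplace types with $\theta_i=2^{-i}$ and $w_i\propto\theta_i$. Then $h_i(t)$ is within a factor $\sqrt2$ of $\min\{t/\theta_i,(1-t)/(1-\theta_i)\}$, and the VWQC has efficiency of order $m$. A common percentage $t$, even with optimal weights, has efficiency $\sum_iw_ih_i(t)^2/\{t(1-t)\}$. This is at most a constant multiple of $\sum_i\min(t/\theta_i,\theta_i/t)$, which is bounded uniformly in $t$ and $m$.

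\section{Conclusion}\label{sconc}

Fitting a separate percentage to every variable does more than accommodate skewness. It moves each quantile to a place where the data have enough mass, and it supplies a weight that is safe there. This is why the VWQC has guarantees for arbitrary marginal distributions, which no classifier with a fixed percentage can have.

The results have limits. They concern the global minimiser of (\ref{e:crit}), and not a local optimum that a greedy algorithm may return. The constants in Section \ref{sbound} are far too conservative for numerical use, and Section \ref{seff} treats population rules only. Optimality holds in the minimax sense of Corollary \ref{cminimax}. For particular populations, differences that the fitted quantiles do not reflect can make the Bayes rule much better.

Our bounds are also uninformative when many variables each carry a signal $d_j$ well below $1/n$. Covering this case will presumably require a bias correction of the cut-off. Another question is whether Theorem \ref{tmargin} can remove the positive density assumption from quantile regression with an estimated percentage.

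\end{document}
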